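# On the Limits of Steepest-Descent Augmentation: Sharp Exponents for Linear Programs and a Mixed-Integer Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Loera, Hemmecke and Lee showed that steepest-descent augmentation solves a linear program with matrix $A$ in at most $|\mathcal C(A)|$ steps, the number of circuits of $A$. We show that the exponent in this bound is optimal among all *priority rules*. Such a rule ranks its directions once, knowing only $A$ and the objective, and always takes a maximal step along the first feasible one. For every $\epsilon>0$ we construct $\{0,\pm1\}$-matrices with exponentially many circuits on which every priority rule needs $|\mathcal C(A)|^{1-\epsilon}$ steps in the worst case. For linear programs with $n$ variables and a kernel of fixed dimension $r\ge2$, the best worst-case bound for a priority rule is $\Theta(n^{\lfloor r/2\rfloor})$, and steepest descent attains it. Both lower bounds also hold for integer programs, under every ordering of the Graver basis. Finally, we give a fixed $2\times6$ mixed-integer system on which the number of steepest-descent steps is exponential in the encoding length of the variable bounds.

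*Key words:* augmentation, circuit, Graver basis, steepest descent, shadow path, mixed-integer program.

## 1. Introduction

We study the number of maximal augmentations needed to solve

$$\min\{c^\top x : Ax=b,\ 0\le x\le u,\ x\in X\}. \tag{1}$$

Here $A\in\mathbb Z^{d\times n}$, all data are integers, and $X=\mathbb R^n$ (LP) or $X=\mathbb Z^n$ (ILP). A vector $h\in\ker A$ is *improving* if $c^\top h<0$. It is *feasible at $x$* if $x+\alpha h$ is feasible for some $\alpha>0$, where $\alpha$ must be an integer in the ILP case. A *maximal augmentation* uses the largest such $\alpha$.

The usual directions for LP are the *circuits* $\mathcal C(A)$, the primitive integer vectors of minimal nonempty support in $\ker A$. For ILP one uses the *Graver basis* $\mathcal G(A)\supseteq\mathcal C(A)$. It consists of the nonzero vectors of $\ker A\cap\mathbb Z^n$ that are not a sign-compatible sum of two such vectors.

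Edmonds and Karp [8] proved that augmenting along shortest paths finds a maximum flow in a number of steps independent of the capacities. Bland extended this to LP, and De Loera, Hemmecke and Lee [5] to ILP. Their *steepest-descent* rule chooses a feasible direction maximizing $-c^\top h/\|h\|_1$. They prove that it never uses a direction twice, so it stops within $|\mathcal C(A)|$ steps for LP and within $|\mathcal G(A)|$ steps for ILP. They leave the mixed-integer case aside. Later work extended the circuit bound to general polyhedra [4] and gave bounds in terms of numerical parameters [6, 9].

For networks, matching lower bounds were found by Zadeh [15] and by Radzik and Goldberg [14]. For general matrices there seems to be much room for improvement. The number of circuits can be exponential, whereas Natura [13] has shown that improving circuit walks of strongly polynomial length always exist. One might hope that a better analysis, a better norm, or an entirely different ranking of the circuits would lower the bound at least to, say, $|\mathcal C(A)|^{1/2}$. We show that none of them can.

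The closest lower bounds that we know in the literature concern families of simplex pivot rules. Black [2] proved that the steepest-edge rule is exponential for each norm, by flattening a polytope until the rule follows a long shadow path. Black and Xue [3] constructed programs on which all coherent monotone paths are long. Disser, Loho, Maat and Mosis [7] treated rules that see only certain rankings of the improving pivots. These results concern edge walks and do not compare the length of a walk with the number of circuits. Our rules may cross the interior of the polytope, and their ranking may be any function of $A$ and $c$.

### 1.1. Our contributions

An *instance* for $(A,c)$ consists of $b$, $u$ and a feasible integer starting point.

**Definition 1 (Priority rule).** A *priority list* for $(A,c)$ is a finite, linearly ordered set $(\mathcal T,\prec)$ of primitive improving vectors of $\ker A\cap\mathbb Z^n$ that contains all improving circuits. Its *priority rule* repeatedly makes a maximal augmentation along the first feasible element of $\mathcal T$. We write $\Gamma=\max_{h\in\mathcal T}\|h\|_\infty$.

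The list is chosen before the instance, and it need not be efficiently computable. With ties broken in a fixed order, the steepest-descent and Dantzig-descent rules of [5] are priority rules. So is steepest descent in any norm chosen from $A$ and $c$. Deepest descent is not, because it compares step lengths.

**Theorem 1 (The circuit bound).** *Let $0<\epsilon<1$, and let the objective be to maximize the first variable. The following hold for both LP and ILP.*

*(a) There are $\delta>0$ and, for infinitely many $n$, a $\{0,\pm1\}$-matrix $A$ with $n$ columns and $|\mathcal C(A)|\ge2^{\delta n}$ such that every priority rule makes at least $|\mathcal C(A)|^{1-\epsilon}$ augmentations on some instance.*

*(b) For every sufficiently large fixed $d$ and infinitely many $n$, there is an integer $d\times n$ matrix such that every priority rule makes $\Omega(n^{(1-\epsilon)d})$ augmentations on some instance.*

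*The instance depends on the rule. Its encoding length is polynomial in that of $A$ and in $\log\Gamma$.*

Part (b) should be compared with $|\mathcal C(A)|=O(n^{d+1})$. If $\mathcal T\subseteq\mathcal G(A)$, then $\log\Gamma$ is polynomial in the encoding length of $A$, so part (a) gives the following.

**Corollary 1.** *No family of priority rules with directions in $\mathcal G(A)$ solves all LPs, or all ILPs, within $\operatorname{poly}(\text{input length})\cdot|\mathcal C(A)|^{1-\epsilon}$ augmentations, for any fixed $\epsilon>0$.*

Drawing the list at random does not help.

**Corollary 2.** *The matrices in Theorem 1(a) can be chosen so that, for every set $\mathcal T$ as in Definition 1 and every probability distribution on its orderings, some instance requires at least $|\mathcal C(A)|^{1-\epsilon}$ augmentations in expectation.*

In fixed dimension we determine the exact order of growth for LP.

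**Theorem 2 (Fixed dimension).** *Fix $r\ge2$, and consider matrices with $n$ columns and $\dim\ker A=r$.*

*(a) In the LP case, steepest descent with ties broken in a fixed order makes $O(n^{\lfloor r/2\rfloor})$ augmentations.*

*(b) For all large $n$ there is a pair $(A,c)$ for which every priority rule makes $\Omega(n^{\lfloor r/2\rfloor})$ augmentations on some instance, for both LP and ILP.*

Our last result shows that the bounds of [5] have no counterpart for steepest descent when $X$ has both integer and continuous coordinates. Here steepest descent maximizes $-c^\top h/\|h\|_1$ over all $h\ne0$ with $x+h$ feasible, and then takes the largest feasible multiple of $h$.

**Theorem 3 (Mixed-integer case).** *For an integer $U\ge1$, maximize $z_1+z_2$ over $z\in\mathbb Z^2$ and $s,y\in\mathbb R^2$ subject to*

$$y_1=4z_1+4s_1+s_2,\qquad y_2=4z_2+s_1+4s_2,$$

$$0\le z_i\le U,\qquad 0\le s_i\le1,\qquad 0\le y_i\le4U+5.$$

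*From $z=(0,0)$, $s=(1,0)$, $y=(4,1)$, steepest descent makes exactly $2U$ augmentations. At every step the steepest direction is unique and belongs to the mixed-integer Graver basis of [10].*

The proofs of Theorems 1 and 2 use three known ideas. The first is zigzagging across a narrow constraint, as in the bad example for the Ford–Fulkerson method in [8]. The second is that planar shadows of polytopes can be very large [1, 12]. The third is Black's idea of making a rule follow such a shadow [2]. We add two things. A list that avoids zigzagging must satisfy a combinatorial form of convexity, which takes the place of a norm. This convexity can then be exploited while creating very few additional circuits.

## 2. Proofs

We describe an instance by an integer box and an integer starting point in $\ker A$. A translation puts it in the form (1).

A *flat* is a subspace of $\ker A$ defined by setting some coordinates to zero. A *circuit direction* is a positive multiple of an improving circuit, or equivalently an improving vector that spans a flat. We compare circuit directions by the positions of their circuits in the list.

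A *frame* of a circuit direction $g$ is a flat $E$ together with a set $J$ of coordinates such that $\{v\in E:v_J=0\}=\mathbb Rg$. Its *orthants* are the cones

$$\{v\in E:\omega_jv_j\ge0\text{ for all }j\in J\},\qquad\omega\in\{\pm1\}^J.$$

Each of them contains $g$. We call the list *steady* if, for every circuit direction $g$ and every frame of $g$, some orthant has $g$ as its first list element.

**Lemma 1.** *If the list is not steady, then for every $K\ge1$ there is a box with bounds of absolute value at most $2\Gamma^2K$ on which the rule, started at $0$, makes at least $K$ augmentations, for both LP and ILP.*

*Proof.* Let the circuit $g$ and its frame $(E,J)$ violate steadiness. Fix at zero the coordinates that vanish on $E$. Impose $|x_j|\le\Gamma$ on the other coordinates in $J$, and $|x_i|\le2\Gamma^2K$ on all remaining ones.

Suppose that after $\nu<K$ steps we have $\|x\|_\infty\le2\Gamma^2\nu$. Choose $\omega$ with $\omega_jx_j\le0$ for all $j\in J$. Its orthant contains some $h\prec g$, and $x+h$ lies in the box. So the rule selects a direction $h'\preceq h\prec g$.

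This direction lies in $E$ and is not a multiple of $g$. Hence $|h'_j|\ge1$ for some $j\in J$. The step length is therefore at most $2\Gamma$, and $\|x\|_\infty$ grows by at most $2\Gamma^2$. Induction completes the proof. ∎

**Lemma 2.** *Let the list be steady.*

*(a) Let $h,h'$ be circuit directions spanning a two-dimensional flat. A circuit direction $g$ that is a strictly positive combination of $h$ and $h'$ precedes at least one of them.*

*(b) Let $F$ be a flat and $H$ a set of coordinates, and suppose that $R=\{v\in F:c^\top v=-1,\ v_H\ge0\}$ is nonempty and bounded. Then the last circuit direction in $R$ is a vertex of $R$.*

*Proof.* (a) Some coordinate vanishes at $g$ but not on the whole flat. It defines a frame of $g$ with two orthants, one containing $h$ and the other $h'$.

(b) Let $q\in R$ be a circuit direction that is not a vertex. The flat obtained from $F$ by imposing $v_i=0$ for all $i\in H$ with $q_i=0$ has dimension at least two. Impose the other equations $v_i=0$ satisfied by $q$, one at a time, until a two-dimensional flat $E$ remains.

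Then $E\cap R$ is a segment with $q$ in its relative interior. At each endpoint, a coordinate that is positive at $q$ vanishes. Both endpoints are thus circuit directions, and by (a) one of them comes after $q$. ∎

### 2.1. Forcing a shadow path

Let $P=\{y\in Y:\phi_i(y)\le\bar b_i\text{ for all }i\}$ be a rational polytope in a rational vector space $Y$. Let $\tau$ and $w$ be rational linear forms on $Y$.

A *shadow path* is an edge path $v^0,\dots,v^K$ of $P$ along which $\tau$ strictly increases, with the following property. For each edge there is a set $J$ of $\dim Y-1$ linearly independent inequalities, tight on that edge, such that

$$\tau=\lambda w+\sum_{j\in J}\mu_j\phi_j,\qquad0<\lambda\le1,\quad\mu_j>0. \tag{2}$$

The *edge vector* $g$ is the direction of the edge, scaled so that $\tau(g)=1$. By (2), $w(g)=1/\lambda\ge1$. Hence $w$ and the $\phi_j$, $j\in J$, form a basis of the dual space. For $j\in J$, define the *witness* $h^j$ by

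$$w(h^j)=0,\qquad\phi_j(h^j)=1/\mu_j,\qquad\phi_i(h^j)=0\quad(i\in J\setminus\{j\}).$$

Again by (2), $\tau(h^j)=1$.

An *embedding* is a rational linear isomorphism $\Phi$ from $Y$ onto a flat such that $c^\top\Phi(y)=-\tau(y)$, and each of the forms $w,\phi_i$ is a nonzero multiple of a coordinate of $\Phi$. It maps edge vectors and witnesses to circuit directions.

**Lemma 3.** *Let the list be steady, and let $\Phi$ be an embedding under which the image of every witness precedes the image of every edge vector. Let $\Theta$ be a positive integer making all points $x_\nu=\Theta\Phi(v^\nu)$ integral. In the smallest box containing these points, the rule started at $x_0$ visits $x_1,\dots,x_K$, for both LP and ILP.*

*Proof.* The feasible region lies in the flat $\Phi(Y)$. It also lies in $\Theta\Phi(P)$, because each $\phi_i$ is a multiple of a coordinate.

Consider the edge from $v^{\nu-1}$ to $v^\nu$, with its vector $g$ and set $J$. The flat $\Phi(Y)$ and the coordinates representing $\phi_j$, $j\in J$, form a frame of $\Phi(g)$. An orthant that imposes $\phi_j\ge0$ for some $j$ contains $\Phi(h^j)\prec\Phi(g)$. By steadiness, $\Phi(g)$ is therefore first in the remaining orthant, where $\phi_j\le0$ for all $j\in J$. That orthant contains every direction feasible at $x_{\nu-1}$.

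The difference $x_\nu-x_{\nu-1}$ is a positive integer multiple of the circuit belonging to $\Phi(g)$. So this circuit is feasible for both LP and ILP, and the rule selects it. The maximal step ends at $x_\nu$, since $v^\nu$ is a vertex of $P$. ∎

### 2.2. A long shadow path with few circuits

The next polytope encodes the iterates of a sawtooth map, a standard source of exponentially many linear pieces. It uses only $m$ variables and one equation for each factor $m$ in the path length.

Let $m\ge3$ be odd. For $i=0,\dots,m-1$ put

$$\ell_i(p)=s_ip+\kappa_i=\begin{cases}mp-i,&i\text{ even},\\ i+1-mp,&i\text{ odd}.\end{cases}$$

For $L\ge1$, let $Y$ be the space of arrays $(y_{j,i})$, with $1\le j\le L$ and $0\le i<m$, that satisfy

$$\sum_iy_{j,i}=\sum_is_iy_{j+1,i}\qquad(1\le j\le L), \tag{3}$$

where $y_{L+1,i}=0$. Thus $\dim Y=L(m-1)$. With $U_j=(2m^2)^{L-j}$, define

$$P=\{y\in Y:|y_{j,i}|\le U_j\},\qquad w(y)=\sum_is_iy_{1,i},\qquad\tau(y)=-\sum_{j,i}\kappa_iy_{j,i}.$$

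**Lemma 4.** *The polytope $P$ has a shadow path with $m^L-1$ edges and integer vertices. Its edge vectors are distinct, and every edge vector or witness $y$ satisfies $\|y\|_1\le(L+2)(m+1)^{L+1}$.*

*Proof.* We have $\ell_i(p)\in[0,1]$ exactly when $p$ lies in the *lap* $[i/m,(i+1)/m]$. Let $f:[0,1]\to[0,1]$ be the continuous map that equals $\ell_i$ on this lap. For $p$ in the interior of lap $i$, the values $\ell_{i'}(p)$ exceeding $f(p)$ are those with $i'<i$ even or $i'>i$ odd. There are $(m-1)/2$ of them, and equally many values lie below $f(p)$.

For $\lambda\in[0,1]$ put $p_0=\lambda$, $p_j=f(p_{j-1})$ and $\mu_{j,i}=p_j-\ell_i(p_{j-1})$. Telescoping with (3) gives

$$\tau(y)-\lambda w(y)=\sum_{j,i}\mu_{j,i}y_{j,i}\qquad(y\in Y). \tag{4}$$

*Vertices.* Let $\lambda$ range over an open interval between consecutive multiples of $m^{-L}$. Then $p_{j-1}$ ranges over an open interval between consecutive multiples of $m^{-(L-j+1)}$, so it stays inside one lap $i_j$. Thus $\mu_{j,i_j}=0$, while the other $\mu_{j,i}$ have constant signs, half positive and half negative.

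Set $y_{j,i}=U_j\operatorname{sign}\mu_{j,i}$ for $i\ne i_j$. These entries sum to zero for each $j$, so (3) gives $y_{j,i_j}=\sum_is_iy_{j+1,i}$. This is zero for $j=L$. By downward induction it is an integer of absolute value at most $m^2U_{j+1}=U_j/2$ for $j<L$. Hence $y\in P$, and by (4) it is the unique maximizer of $\tau-\lambda w$.

*Edges.* Now let $\lambda\in(0,1)$ be a multiple of $m^{-L}$, so that $p_L\in\{0,1\}$. The map $f$ fixes $0$ and $1$, and it takes these values exactly at the multiples of $1/m$. So exactly one of $p_0,\dots,p_{L-1}$, say $p_{j^*-1}$, lies in two laps. It follows that exactly $L+1$ of the $\mu_{j,i}$ vanish.

Let $v$ and $v'$ be the vertices for the intervals just above and just below $\lambda$. Near $\lambda$, the value $p_{j^*-1}$ is a nonconstant affine function of the parameter, so $i_{j^*}$ differs on the two sides. Since $i_j$ is the only index with $|y_{j,i}|<U_j$, we have $v\ne v'$.

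By continuity, the $\dim Y-1$ inequalities belonging to the nonzero $\mu_{j,i}$ are tight at both vertices. They are independent, being among the $\dim Y$ inequalities that determine $v$. Thus $[v,v']$ is an edge, and (4) gives (2).

Moreover, $\tau(v'-v)=\lambda w(v'-v)$, while $\tau(v'-v)>\lambda'w(v'-v)$ for $\lambda'$ slightly below $\lambda$. So $\tau(v'-v)>0$. Listing the vertices by decreasing $\lambda$ yields the path. Its edge vectors have distinct values $w=1/\lambda$.

*Norms.* An edge vector or witness spans the solution space of (3), some equations $y_{j,i}=0$, and possibly $w=0$. It is therefore a multiple of a circuit of an integer matrix with at most $L+1$ rows and columns of $1$-norm at most $m+1$. This circuit has at most $L+2$ nonzero entries. By Cramer's rule and Hadamard's inequality, each has absolute value at most $(m+1)^{L+1}$. The form $\tau$ takes a nonzero integer value on the circuit, so scaling to $\tau=1$ does not increase the norm. ∎

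### 2.3. Proof of Theorem 1 and Corollary 2

We build $k$ identical blocks, any $k-1$ of which can be chained into a copy of $Y$. A steady list will single out one block. We use that block to force the rule along the shadow path of the others.

#### 2.3.1. The matrix

Fix $k\ge2$, $\rho\ge1$ and an odd $m\ge3$. Put

$$L=(k-1)\rho,\qquad K=m^L-1,\qquad\sigma=2m(L+2)(m+1)^{L+1}.$$

The first variable is $t$, and $c^\top x=-t$. For each $a\in\mathbb Z/k\mathbb Z$ there are *block variables* $x^a_{j,i}$, with $1\le j\le\rho$ and $0\le i<m$, subject to

$$\sum_ix^a_{j,i}=\sum_is_ix^a_{j+1,i}\qquad(1\le j<\rho).$$

Every further variable is a linear form in earlier ones and is defined by one row of $A$. The three *ports* of block $a$ are

$$\alpha^a=\sum_is_ix^a_{1,i},\qquad\beta^a=\sum_ix^a_{\rho,i},\qquad\gamma^a=-\sum_{j,i}\kappa_ix^a_{j,i}.$$

Let $\pi\in\mathbb R^{3k}$ be the vector of all ports. The *controls* are:

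1. $\sigma t-\omega^\top\pi$, for every $\omega\in\{\pm1\}^{3k}$;
2. $\beta^a-\alpha^{a+1}$ and $t-\sum_{a'\ne a}\gamma^{a'}$, for every $a$;
3. $\theta-4\sigma\alpha^{a+1}$ and $\theta-2\sigma(\alpha^{a+1}+t)$, for every $a$ and every $\theta\in\{\pm\alpha^a,\pm\beta^a,\pm\gamma^a\}$.

There are $N=8^k+17k$ ports and controls. So $A$ has $k(\rho-1)+N$ rows and $k\rho m+N+1$ columns. A kernel vector is determined by $t$ and its block variables. Let $o$ be the circuit with $t=1$ and all block variables zero.

For any $a$, consider the kernel vectors with $t=0$ and $x^a=0$ that satisfy the *chain equations*

$$\beta^{a+i}=\alpha^{a+i+1}\quad(1\le i\le k-2),\qquad\beta^{a+k-1}=0.$$

Concatenating blocks $a+1,\dots,a+k-1$ identifies this flat with $Y$. Write $\bar y$ for the vector corresponding to $y\in Y$. Then

$$\alpha^{a+1}(\bar y)=w(y),\qquad\sum_{a'\ne a}\gamma^{a'}(\bar y)=\tau(y),\qquad\|\pi(\bar y)\|_1\le2m\|y\|_1.$$

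By Lemma 4,

$$\|\pi(\bar y)\|_1\le\sigma\quad\text{for every edge vector and every witness }y. \tag{5}$$

#### 2.3.2. Every list has a long run

**Lemma 5.** *Every priority rule for $(A,c)$ makes at least $K$ augmentations on some instance, for both LP and ILP.*

*Proof.* By Lemma 1 we may assume that the list is steady. Let $\mathcal Q$ be the set of circuit directions with $t=1$ and $\|\pi\|_1\le\sigma$. It contains $o$. Let $q$ be its last element.

*Step 1: $q\ne o$.* For any $a$ and any edge vector $g$, the space $\operatorname{span}(o,\bar g)$ is a flat. Put $\eta=\sigma/\|\pi(\bar g)\|_1$, so that $\eta\ge1$ by (5). At each of $o\pm\eta\bar g$, a control of type 1 vanishes that does not vanish at $o$. Hence

$$o\pm\eta\bar g\in\mathcal Q. \tag{6}$$

By Lemma 2(a), $o$ precedes one of these two vectors. Thus $o\prec q$.

*Step 2: $q$ uses only one block.* Let $F$ be the flat defined by the block variables and ports that vanish at $q$. Write $F=\mathbb Ro\oplus F_0$, where $t=0$ on $F_0$.

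The map $\pi$ is injective on $F_0$. Indeed, a nonzero vector of $F_0$ with $\pi=0$ would have all controls zero, and its support would be strictly contained in that of $q$. Therefore

$$R=\{v\in F:t(v)=1,\ \|\pi(v)\|_1\le\sigma\}$$

is bounded. Its inequalities say that the controls of type 1 are nonnegative. All its circuit directions belong to $\mathcal Q$, so $q$ is a vertex of $R$ by Lemma 2(b).

Each port either vanishes on $F$ or is nonzero at $q$. Near $q$, the set $R$ is thus cut out of $o+F_0$ by at most one linear inequality. Since $q$ is a vertex and $q\ne o$, we get $\dim F_0=1$. As $F_0$ is the direct sum of its parts in the individual blocks, only one block $a$ is nonzero on it.

Choose $\theta\in\{\pm\alpha^a,\pm\beta^a,\pm\gamma^a\}$ with $\theta_0:=\theta(q)>0$. We can then write

$$q=o+\theta_0z,\qquad F_0=\mathbb Rz,\qquad\theta(z)=1,\qquad0<\theta_0\le\sigma.$$

*Step 3: the embedding.* From now on $\bar y$ refers to this block $a$. Impose the chain equations, and set to zero the variables and ports of block $a$ that vanish at $q$. The resulting flat consists of all vectors $to+\theta z+\bar y$ with $t,\theta\in\mathbb R$ and $y\in Y$.

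Setting two more controls to zero imposes $t=\tau(y)$ and $\theta=4\sigma w(y)$. Consequently

$$\Phi(y)=\tau(y)\,o+4\sigma w(y)\,z+\bar y$$

is an embedding. For a witness $h$ we have $\Phi(h)=o+\bar h$, which lies in $\mathcal Q$ by (5). So $\Phi(h)\preceq q$.

*Step 4: the edges come after $q$.* Let $\psi$ be the control $\theta-2\sigma(\alpha^{a+1}+t)$. In the flat $F=\operatorname{span}(o,z)$ it vanishes exactly on the multiples of $q^+=o+2\sigma z$, so $q^+$ is a circuit direction. The vector $q$ lies strictly between $o$ and $q^+$, and $o\prec q$. Lemma 2(a) gives $q\prec q^+$.

Let $g$ be an edge vector, and put $q^-=o-\eta\bar g$. By (6), $q^-\preceq q$. The flat $\operatorname{span}(o,z,\bar g)$ and the coordinates $\alpha^{a+1},\psi$ form a frame of $q^+$. Since $\eta\ge1$ and $w(g)\ge1$, these coordinates have the following values.

| Vector | $\alpha^{a+1}$ | $\psi$ |
|---|---|---|
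| $q$ | $0$ | $\theta_0-2\sigma<0$ |
| $q^-$ | $-\eta w(g)<0$ | $2\sigma(\eta w(g)-1)\ge0$ |
| $\Phi(g)$ | $w(g)>0$ | $2\sigma(w(g)-1)\ge0$ |

Three of the four orthants contain $q$ or $q^-$, both of which precede $q^+$. By steadiness, $q^+$ is first in the fourth orthant, which contains $\Phi(g)$. We conclude that

$$\Phi(h)\preceq q\prec q^+\preceq\Phi(g)$$

for all witnesses $h$ and edge vectors $g$. Lemma 3 now applies. ∎

For $\Theta$ in Lemma 3 we may take the value of $\theta$ on the circuit that is a positive multiple of $z$. The vertices in Lemma 4 are integral and bounded by $(2m^2)^L$, and $\log K\le L\log m$. So the instances from Lemmas 1 and 3 have the encoding length claimed in Theorem 1.

#### 2.3.3. Counting circuits

Let $S$ be the set of nonzero block variables of a circuit. The kernel vectors supported in $S$ form a space of dimension at least $|S|-k(\rho-1)-3k$. Indeed, it suffices to impose the block equations and $\pi=0$, since then $t=0$ makes all controls vanish. Minimality of the support bounds this dimension by one, so

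$$|S|\le D:=k(\rho+2)+1.$$

A circuit is determined up to sign by its support. Therefore

$$|\mathcal C(A)|\le2^{N+2}\sum_{i\le D}\binom{k\rho m}{i}\le2^{N+2}m^D\Big(1+\frac1m\Big)^{k\rho m}\le2^{N+2}m^De^{k\rho}. \tag{7}$$

Also $|\mathcal C(A)|\ge K$, because the vectors $\bar g$ span distinct flats.

*Proof of part (a).* Choose $k$ and $m$ so large that

$$\frac{k-1}{k}\cdot\frac{\ln m}{1+\ln m}-\frac1k>1-\epsilon, \tag{8}$$

and let $\rho\to\infty$. Then $\ln K=(k-1)\rho\ln m-o(1)$, while (7) gives $\ln|\mathcal C(A)|\le k\rho(1+\ln m)+O(1)$. Hence $K\ge|\mathcal C(A)|^{1-\epsilon}$ for large $\rho$.

To obtain entries in $\{0,\pm1\}$, introduce the multiples $2x_i,4x_i,\dots$ of each variable by repeating the equations $x'=x$ and $x''=x+x'$. Then write every coefficient in binary. On the kernel, each new variable is a positive integer multiple of an old one. So circuits, integer kernel vectors and priority lists correspond bijectively, and runs are preserved when the bounds are scaled accordingly.

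Only $t$ and the $\alpha^a$ have coefficients that grow with $\rho$, and $\log\sigma=O(\rho)$. The new matrix thus has $n=O(\rho)$ columns, which gives $|\mathcal C(A)|\ge K\ge2^{\delta n}$. ∎

*Proof of part (b).* Fix $k>1/\epsilon$, put $\rho=\lfloor(d-N)/k\rfloor+1$, and add zero rows to reach $d$ rows. For large $d$,

$$L\ge(1-1/k)(d-N)\ge(1-\epsilon)d.$$

As $m\to\infty$ we have $n=\Theta(m)$ and $K=\Omega(n^L)$. ∎

*Proof of Corollary 2.* We work with the matrix before binary expansion. For a steady list, fix the choice of $\theta$ as a function of the ray through $q-o$. The instance then depends only on this ray. The ray is determined by a block, a sign, and its support among the variables and ports of that block. Since $\dim F_0=1$, at most $\rho+3$ block variables are nonzero. As in (7), there are at most $M=16k\,m^{\rho+3}e^\rho$ such instances.

If the list is steady with probability at least $1/2$, one of these instances has expected run length at least $K/(2M)$. By (8), this exceeds $|\mathcal C(A)|^{1-\epsilon}$ for large $\rho$.

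Otherwise apply Lemma 1 with $2\cdot4^nK$ in place of $K$. Its instance depends only on the frame, and there are at most $4^n$ frames. One of them gives expected run length at least $K$. ∎

### 2.4. Proof of Theorem 2

*Part (a).* The direction chosen at a point depends only on the smallest face of the feasible region containing that point. Steepest descent never repeats a direction [5], so the number of steps is at most the number of faces. The region has dimension at most $r$ and at most $2n$ facets. By the Upper Bound Theorem [11], it has $O(n^{\lfloor r/2\rfloor})$ faces.

*Part (b).* Amenta and Ziegler [1] proved that, for fixed $r$, there are polytopes $P\subset Y=\mathbb R^r$ with at most $m$ facets that have a planar projection with $\Omega(m^{\lfloor r/2\rfloor})$ vertices. Small perturbations do not decrease this number. We may therefore assume that $P$ is simple and rational, and that the projection $(\tau,w)$ is rational and injective on every $2$-face.

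After possibly negating $w$, the lower boundary of the projection has $\Omega(m^{\lfloor r/2\rfloor})$ edges. After adding a multiple of $\tau$ to $w$, each has a slope $1/\lambda\ge1$. Its preimage is an edge of $P$ and is exactly the set of maximizers of $\tau-\lambda w$. Since $P$ is simple, (2) holds. These edges form a shadow path.

Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb R^r$, and let $\bar\xi$ be their average. For each $a\in\{1,\dots,r\}$ choose a rational linear map

$$R_a:Y\to\Big\{\xi\in\mathbb R^r:\xi_a=0,\ \sum_j\xi_j=0\Big\}$$

that is bijective on $\ker\tau\cap\ker w$. Scale it so that $\|R_a(y)\|_\infty<1/r$ for all edge vectors and witnesses $y$. Then

$$\Psi_a(y)=\tau(y)\,\bar\xi+2w(y)(e_a-\bar\xi)+R_a(y)$$

is invertible, and its coordinates sum to $\tau(y)$. It maps every witness into the relative interior of the simplex $\Sigma=\operatorname{conv}(e_1,\dots,e_r)$. Since $w\ge1$ on edge vectors, it maps these into $\{\xi:\xi_j<0\text{ for all }j\ne a\}$.

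Take as variables $\xi_1,\dots,\xi_r$ and all forms $w\circ\Psi_a^{-1}$ and $\phi_i\circ\Psi_a^{-1}$, scaled to have integer coefficients. Let $A$ consist of the equations defining these forms, and minimize $-\sum_j\xi_j$. There are at most $r(m+2)$ variables. We take $m=\lfloor n/r\rfloor-2$ and repeat a form to reach exactly $n$. The kernel is parametrized by $\xi$, and each $\Psi_a$ is an embedding.

By Lemma 1 we may assume that the list is steady. By Lemma 2(b), the last circuit direction in $\Sigma$ is some $e_a$. The kernel and the coordinates $\xi_j$, $j\ne a$, form a frame of $e_a$. An orthant imposing $\xi_j\ge0$ contains $e_j\prec e_a$, so $e_a$ is first in the orthant where all these coordinates are nonpositive.

Thus $\Psi_a(h)\prec e_a\prec\Psi_a(g)$ for all witnesses $h$ and edge vectors $g$. Lemma 3 completes the proof. ∎

### 2.5. Proof of Theorem 3

Suppose that the current point has $s=(\delta,0)$ with $0<\delta\le1$, and $z_1<U$. Write a feasible displacement as $h=(\zeta,\sigma,\eta)$, corresponding to $(z,s,y)$. Then $\zeta\in\mathbb Z^2$ and

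$$\sigma_1\ge-\delta,\quad\sigma_2\ge0,\quad\eta_1=4\zeta_1+4\sigma_1+\sigma_2,\quad\eta_2=4\zeta_2+\sigma_1+4\sigma_2.$$

It is improving exactly when $k=\zeta_1+\zeta_2\ge1$, and steepest descent minimizes $\|h\|_1/k$. The displacement

$$h^*:\qquad\zeta=(1,0),\qquad\sigma=(-\delta,\delta/4),\qquad\eta=(4-15\delta/4,\ 0)$$

is feasible and has ratio $5-5\delta/2$. We show that it is the unique minimizer.

* If $k\ge2$, then
$$\|h\|_1\ge k+\eta_1+\eta_2-\sigma_1=5k+4\sigma_1+5\sigma_2\ge k(5-2\delta).$$
* If $k=1$ and $\zeta_2\ge1$, then
$$\|h\|_1\ge1+\eta_2-\sigma_1=1+4\zeta_2+4\sigma_2\ge5.$$
* If $k=1$ and $\zeta_2\le0$, then
$$\|h\|_1\ge1+\eta_1-\tfrac12\eta_2-\sigma_1+\sigma_2=5-6\zeta_2+\tfrac52\sigma_1\ge5-\tfrac52\delta.$$
Equality forces $\zeta_2=0$, $\sigma_1=-\delta$ and $\eta_2=0$, that is, $h=h^*$.

Suppose that $h^*$ were a sign-compatible sum of two nonzero mixed-integer kernel vectors. Both would be feasible displacements. Their norms and costs would add, so one would be at least as steep as $h^*$, contrary to uniqueness. Hence $h^*$ belongs to the mixed-integer Graver basis.

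The maximal step along $h^*$ has length one, because it exhausts $s_1$. It raises $z_1$ by one and leaves $s=(0,\delta/4)$. The program is symmetric in the indices $1$ and $2$, so the rule raises $z_1$ and $z_2$ alternately by one. It reaches the optimum $z=(U,U)$ after exactly $2U$ steps. ∎

## 3. Concluding remarks

For linear programs, no ranking of directions that is fixed from $A$ and $c$ improves the exponent in the bound $|\mathcal C(A)|$. In fixed dimension, none improves on the worst case of steepest descent by more than a constant factor. With two integer and four continuous variables, steepest descent has no bound in terms of $A$ and $c$ alone.

Three questions remain. First, although our lower bounds hold for integer programs, our matrices may have many more Graver elements than circuits. We have not determined the optimal exponent of $|\mathcal G(A)|$. Second, our instances are chosen after the list, so the proofs say nothing about lists tailored to a particular instance or changed during the run. Third, Theorem 3 uses two integer variables. We do not know whether one suffices.
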